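# The diffusion approximation of processor sharing networks without state space collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study open networks of $J$ processor sharing stations. Jobs of finitely many types arrive in Poisson streams, need deterministic amounts of service, and visit their stations in uniformly random order. For the stationary network with every station at load $\rho\uparrow1$, we prove that the scaled workload converges to a diffusion. The limit is a reflected Brownian motion if and only if the service vectors of the types span $\mathbb R^J$. Otherwise the workload does not determine the queue lengths. On the time scale $(1-\rho)^{-3/2}$ they converge to a stochastic billiard in the polytope of states with the given workload, and the workload acquires a drift given by the gradient of the logarithm of the polytope's volume. When every job needs unit service at every station, the limit is a $J$-dimensional Bessel process with drift.

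## 1 Introduction

We consider $J$ single-server stations, each of which divides its capacity equally among the jobs it holds. Jobs of finitely many types arrive in Poisson streams. A job of type $l$ needs exactly $v_{li}$ units of service at station $i$, and visits the stations it needs in uniformly random order. We call this system a processor sharing (PS) open shop. The simplest example has two stations and unit service times, with half of the jobs going $1\to2$ and half going $2\to1$.

### 1.1 Literature and contribution

Gromoll, Puha and Williams [10] introduced the measure-valued description of the $GI/GI/1/PS$ queue, and Gromoll [9] proved its diffusion approximation. Building on the fluid limit of [2], Ghazali, Ben Tahar and Ezzidani [8] treated a multiclass station with feedback. They confirmed, for one station, the picture proposed by Harrison and Williams [11]: the workload becomes a reflected Brownian motion (RBM), and the queue lengths become a linear function of it. This *state space collapse* also underlies the limit theorems for head-of-the-line networks [3, 21] and for bandwidth sharing with phase-type sizes [19]. Recent work on a single station with reneging is in [17].

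In [8] the workload includes all future visits, and the population is obtained by dividing it by a positive constant. With several stations that constant becomes a matrix $G$, and $G$ can be singular. It is singular in the two-station example above, and in every open shop with fewer types than stations. We determine the heavy traffic limit of all PS open shops, whatever the rank of $G$.

Dai and Wang [7] showed that some FIFO networks have no Brownian model. Unconventional limits for particular multiclass networks appear in [12, 16]. The closest result in form is the Bessel limit and averaging principle of Coffman, Puhalskii and Reiman [5] for polling systems, where the repulsion from zero is caused by switchover times. Our servers never idle while they hold a job. The repulsion arises because individual stations keep emptying while the network as a whole is full. To our knowledge, neither the general diffusion below nor the billiard has been obtained before as a limit of a queueing network.

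Our proofs use the product-form stationary law. We do not treat renewal arrivals or general routing.

### 1.2 Methodology and results

Let the load be $1-1/r$. Theorem 3.1 identifies the limit of the workload on the time scale $r^2$. Its proof has three steps.

First, the component of the workload in $\ker G$ has order $\sqrt r$ and changes only when a server idles. It acts as a momentum: between idle periods the queue length vector moves along a straight line, crossing a distance of order $r$ in a time of order $r^{3/2}$.

Second, near a time at which one station empties, the network obeys a linear delay equation with reflection. Solving it gives a random collision rule, and hence a stochastic billiard (Theorem 3.2). Stochastic billiards with other rules are studied in [6, 14], and other reflected Volterra equations in [20].

Third, we prove that this billiard is ergodic in every polytope. The idleness rate of a station is therefore the mean pressure on the corresponding facet, which is a logarithmic derivative of the volume.

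### 1.3 Organization of the paper

Section 2 describes the model and Section 3 states the results. Section 4 proves them, using the analysis of a collision in Appendix A and a geometric lemma in Appendix B.

### 1.4 Notations

The vector of ones is $e$, and the unit vectors are $e_j$. A prime on a vector denotes transposition, a dot denotes differentiation, and $G^+$ is the Moore–Penrose inverse. For a measure $\mathbf m$ on $\mathbb R_+$ we write $\mathbf m*f(t)=\int f(t-t')\,\mathbf m(dt')$. Convergence in distribution is denoted by $\Rightarrow$; for processes it is locally uniform unless stated otherwise. Throughout, $\varepsilon=1/100$. The constants $C$ and those implicit in $O(\cdot)$ do not depend on $r$.

## 2 The Multiclass Queueing Model

### 2.1 Primitive data and initial conditions

There are finitely many types $l$, with service vectors $v_l\in\mathbb R_+^J\setminus\{0\}$ and rates $\alpha_l>0$. We assume that every station is critical:
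$$\sum_l\alpha_lv_l=e.\tag{2.1}$$
A *route* $\omega$ consists of a type $l$ and an ordering of the stations $i$ with $v_{li}>0$. We put $v_\omega=v_l$ and split $\alpha_l$ equally into rates $\alpha_\omega$. In the $r$th network, jobs of route $\omega$ arrive according to independent Poisson processes $E_\omega$ of rates $\rho\alpha_\omega$, where $\rho=1-1/r$.

The *position* of a job is the total service it has received. The positions at which a job of route $\omega$ is at station $i$ form an interval $I_{\omega i}$ of length $v_{\omega i}$, called a *task*. We write $i_\omega(a)=i$ for $a\in I_{\omega i}$.

The state descriptor $\mu_\omega(t)$ has a unit mass at the position of each job of route $\omega$. Let $Z_i$ be the number of jobs at station $i$, and $N_l$ the number of type $l$ in the network.

We take the network to be stationary on the whole time axis, with the product-form law of a network of symmetric queues [13, Chapter 3], [1]:

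* The $Z_i(t)$ are independent, with $\mathbb P(Z_i(t)=n)=(1-\rho)\rho^n$.
* Given $Z(t)$, the routes and positions of the jobs are independent. For a job at station $i$ they have density $\alpha_\omega$ on $I_{\omega i}$.
* The process $D_\omega$ of departures from the network on route $\omega$ is Poisson of rate $\rho\alpha_\omega$.

### 2.2 Queueing equations

The cumulative service and the idleness at station $i$ are
$$S_i(t,t')=\int_t^{t'}\frac{1_{\{Z_i(\tau)>0\}}}{Z_i(\tau)}\,d\tau,\qquad Y_i(t)=\int_0^t1_{\{Z_i(\tau)=0\}}\,d\tau .$$
As in [8], the workload $W_i$ counts all the service that the jobs present still need from station $i$, wherever they are. Thus
$$W_i(t)=\sum_\omega\int_{I_{\omega i}}\mu_\omega(t)([0,a))\,da,\tag{2.2}$$
$$W(t)=W(0)+\sum_\omega v_\omega E_\omega(t)-te+Y(t).\tag{2.3}$$

### 2.3 Workload polytopes

Define
$$G=\tfrac12\sum_l\alpha_lv_lv_l',\qquad H=\operatorname{span}\{v_l\},\qquad \mathcal N=\ker G=H^\perp,\qquad d=\dim\mathcal N .$$
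Each of two tasks of a job comes first with probability $1/2$, so $\mathbb E[W\mid Z]=GZ$. By (2.1), $e\in H$. Let $\mathcal J_0=\{j:e_j\in H\}$.

For $w$ in the cone $\mathcal W=G\mathbb R_+^J$, the set
$$P_w=\{x\in\mathbb R_+^J:Gx=w\}$$
is a compact polytope parallel to $\mathcal N$. Let $\operatorname{Vol}(w)$ be its $d$-dimensional volume, equal to $1$ if $d=0$. This function is piecewise polynomial and homogeneous of degree $d$. It is log-concave by the Brunn–Minkowski inequality.

Let $\mathcal O$ be the interior of $\mathcal W$ in $H$, with finitely many hyperplanes removed so that $\operatorname{Vol}$ is smooth on it. Put
$$b(w)=G\,\nabla\log\operatorname{Vol}(w)\quad(w\in\mathcal O),\tag{2.4}$$
and $b=0$ elsewhere.

For $w=Gx$, the numbers $v_l\cdot x$ depend only on $w$. Define a bilinear form on $\mathcal N$ by
$$\langle c,\tilde c\rangle_w=\frac16\sum_l\alpha_l\,(v_l\cdot x)\sum_kv_{lk}^2\,c_k\tilde c_k .$$
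Call $x$ *$\delta$-regular* if $|x|\le1/\delta$ and at most one coordinate of $x$ is below $\delta$. Since $e\cdot c=0$ on $\mathcal N$, the form is positive definite, uniformly over $\delta$-regular $x$.

Define $n_j\in\mathcal N$ by $\langle n_j,c\rangle_w=c_j$ for all $c\in\mathcal N$. It is nonzero exactly when $j\notin\mathcal J_0$, and is then an inward normal to $\{x_j=0\}$. A *wall point* is an $x\in\mathbb R_+^J$ with exactly one zero coordinate $j$, where $j\notin\mathcal J_0$.

**Lemma 2.1.** *Let $X$ have independent standard exponential coordinates.*

1. *Given $GX=w$, $X$ is uniform on $P_w$. For $w\in\mathcal O$,*
$$b_j(w)=\lim_{t\downarrow0}t^{-1}\,\mathbb P(X_j<t\mid GX=w).$$
*Moreover $b_j=0$ for $j\in\mathcal J_0$, and $\mathbb E\,b_j(GX)=1$ for $j\notin\mathcal J_0$.*
2. *On $\mathcal O$ we have $(w-\tilde w)\cdot G^+(b(w)-b(\tilde w))\le0$ and $x\cdot b(Gx)=d$.*
3. *For $c\in\mathcal N$ and $h_\omega(a)=\int_0^ac_{i_\omega(a')}\,da'$,*
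$$\sum_\omega\alpha_\omega\int x_{i_\omega(a)}h_\omega(a)^2\,da=\|c\|_{Gx}^2 .$$

*Proof.* The density $\exp(-e\cdot x)$ is constant on $P_w$. Translation by $-te_j$ maps $P_w\cap\{x_j\ge t\}$ onto $P_{w-tGe_j}$, which gives the formula for $b_j$.

If $j\in\mathcal J_0$, then $x_j$ is a positive constant on $P_w$, so $b_j(w)=0$. Otherwise $x\mapsto(Gx,x_j)$ maps onto $H\times\mathbb R$. Fubini's theorem then identifies $\mathbb E\,b_j(GX)$ with the integral of $\exp(-e\cdot x)$ over the face $\{x_j=0\}$, which is $1$.

Part 2 follows from log-concavity and homogeneity.

For part 3, fix a type $l$ and put $u_k=c_kv_{lk}$, so that $\sum_k u_k=0$. At the midpoint of task $i$ we have $h_\omega=\frac12\sum_{k\ne i}\sigma_ku_k$, where $\sigma_k=1$ if task $k$ precedes task $i$ and $\sigma_k=-1$ otherwise. In a uniform order, distinct signs have mean product $1/3$. The mean square at the midpoint is therefore $\frac16\sum_{k\ne i}u_k^2+u_i^2/12$. Averaging over the task adds $u_i^2/12$. The result, $\frac16\sum_ku_k^2$, does not depend on $i$, and the formula follows. ∎

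## 3 Heavy traffic results

### 3.1 Scaling

The diffusion scaled workload is $\widehat W^r(t)=W(r^2t)/r$, and $\widehat Z^r,\widehat Y^r,\widehat N^r$ are defined in the same way. On the intermediate time scale we put
$$\check Z^r(t)=Z(r^{3/2}t)/r,\qquad \check Y^r(t)=Y(r^{3/2}t)/\sqrt r .$$
Since $\mathbb P(Z_j=0)=1/r$,
$$\mathbb E\,\widehat Y^r_j(t)=\mathbb E\,\check Y^r_j(t)=t.\tag{3.1}$$

Let $w^r=GZ(0)/r$. Define the *velocity* $U(t)\in\mathcal N$ by
$$\langle U(t),c\rangle_{w^r}=c\cdot W(t)/\sqrt r\qquad(c\in\mathcal N),$$
and put $\check U^r(t)=U(r^{3/2}t)$. The form is nondegenerate with probability tending to one. By (2.3),
$$\check U^r(t)=\check U^r(0)+\sum_j\check Y_j^r(t)\,n_j.\tag{3.2}$$

### 3.2 The limit equation

**Definition 3.1.** Let $w_0\in\mathcal W$, and let $B$ be a continuous $H$-valued path with $B(0)=0$. A *solution* for $(w_0,B)$ is a continuous pair $(W,Y)$ with the following properties.

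* $W(t)\in\mathcal W$ for all $t$, and $W(t)\in\mathcal O$ for almost every $t$.
* $W(t)=w_0+B(t)-te+Y(t)$.
* For $j\notin\mathcal J_0$, $Y_j(t)=\int_0^tb_j(W(\tau))\,d\tau$.
* For $j\in\mathcal J_0$, $Y_j$ is nondecreasing and increases only when $(G^+W)_j=0$.

There is at most one solution on any interval $[0,T]$. Indeed, for two solutions,
$$\tfrac12\,d\big[(W-\tilde W)\cdot G^+(W-\tilde W)\big]=G^+(W-\tilde W)\cdot(dY-d\tilde Y)\le0 .$$
Here we used Lemma 2.1(2), and the fact that $(G^+w)_j\ge0$ on $\mathcal W$ for $j\in\mathcal J_0$. This is the usual monotonicity argument; see [4].

### 3.3 Main result

**Theorem 3.1.** *Consider the stationary PS open shops of Section 2.1, and let $r\to\infty$.*

1. *Let $X$ be as in Lemma 2.1, and let $B^*$ be an independent driftless Brownian motion with covariance $2G$. Almost surely there is a unique solution $(W^*,Y^*)$ for $(GX,B^*)$, and*
$$(\widehat W^r,\widehat Y^r)\Rightarrow(W^*,Y^*).$$
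2. *Jointly with this convergence, $\widehat N_l^r\Rightarrow\alpha_l\,v_l\cdot G^+W^*$. Also, for every bounded continuous $g$,*
$$\int_0^\cdot g(\widehat Z^r(t))\,dt\Rightarrow\int_0^\cdot\bar g(W^*(t))\,dt,$$
*where $\bar g(w)$ is the average of $g$ over $P_w$.*
3. *If $d=0$, then $W^*$ is an RBM and $\widehat Z^r\Rightarrow G^{-1}W^*$. If $d\ge1$, then $W^*$ is not an RBM, and no subsequence of $\widehat Z^r$ converges in distribution in the Skorohod space.*

The next theorem describes the motion that is averaged in part 2. Let $\pi$ be the law of $(X,U)$, where, given $X$, the vector $U$ is standard Gaussian in $(\mathcal N,\langle\cdot,\cdot\rangle_{GX})$.

**Theorem 3.2.** *In the same setting, suppose that $d\ge1$. Then $(\check Z^r,\check U^r,\check Y^r)$ converges in finite-dimensional distributions to a process $(Z^\circ,U^\circ,Y^\circ)$. The first component converges locally uniformly. The limit has the following properties.*

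1. *$(Z^\circ,U^\circ)$ is a stationary Markov process with marginal law $\pi$, and $w=GZ^\circ$ is constant.*
2. *$Z^\circ$ moves with constant velocity $U^\circ$ until it reaches a wall point $x$, say with $x_j=0$ and incoming velocity $u$. Then $Y_j^\circ$ jumps by $\Lambda$ and $U^\circ$ jumps by $\Lambda n_j$, where $\Lambda$ has the law $\mathsf K(x,u_j)$ defined in Appendix A. Between collisions $Y^\circ$ is constant, and collisions do not accumulate.*
3. *Given $w$, the process is ergodic, and $Y^\circ(T)/T\to b(w)$ almost surely.*

**Corollary 3.3.** *Change the arrival rates to $\alpha_\omega+\sigma_\omega/r$, with arbitrary real $\sigma_\omega$. Let the initial state have a density, bounded uniformly in $r$, with respect to the product-form law of Section 2.1. Suppose that $\widehat W^r(0)$ converges in distribution. Then parts 1 and 2 of Theorem 3.1 hold with this limiting initial law, and with the drift $-e$ replaced by $\sum_\omega\sigma_\omega v_\omega$.*

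**Example 3.4.** Take $J\ge2$ and one type, with $v=e$ and $\alpha=1$. Then $P_w$ is a simplex of dimension $J-1$, and $W^*=Re$, where
$$dR=d\mathsf B+\Big(\frac{J-1}{2R}-1\Big)dt$$
for a standard Brownian motion $\mathsf B$. Thus the scaled population converges to twice a $J$-dimensional Bessel process with drift.

**Example 3.5.** Take $v_1=(2,1,0)$, $v_2=(0,1,2)$ and $\alpha_1=\alpha_2=1/2$. The volume is proportional to the smaller of the two type populations. Their limits satisfy
$$dN_l^*=\sqrt2\,d\mathsf B_l+\Big(\frac{1_{\{N^*_l<N^*_{3-l}\}}}{N^*_l}-1\Big)dt,\qquad l=1,2,$$
with independent standard Brownian motions $\mathsf B_1,\mathsf B_2$.

## 4 Proof of the main result

### 4.1 Preliminary estimates

**Lemma 4.1.** *There are events $\Omega^r$, with probability tending to one, on which the following hold for all $t,t'\in[-r^3,r^3]$, all $\omega$ and $i$, and all intervals $I\subset I_{\omega i}$:*

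* (a) $Z_i(t)\le r^{1+\varepsilon}$;
* (b) $\big|\mu_\omega(t)(I)-\alpha_\omega|I|Z_i(t)\big|\le r^\varepsilon\big(1+\sqrt{|I|Z_i(t)}\big)$;
* (c) $\big|E_\omega(t')-E_\omega(t)-\rho\alpha_\omega(t'-t)\big|\le r^\varepsilon\big(1+\sqrt{|t'-t|}\big)$, *and likewise for* $D_\omega$;
* (d) $|Y(r^{(3+\varepsilon)/2})|\le r^{1/2+\varepsilon}$.

*Proof.* Part (d) follows from (3.1) and Markov's inequality.

For the other parts, first restrict times and interval endpoints to a grid of mesh $h=r^{-6}$. By the product form and Bernstein's inequality, each of the polynomially many bounds holds, with $\varepsilon/2$ in place of $\varepsilon$, outside an event of superpolynomially small probability.

Jobs move at speed at most one. A time cell can therefore contain two arrivals or task completions only if the arrivals during the cell, together with the jobs initially within $h$ of the end of a task, number at least two. This has probability $O(h^2r^2)$. The sum over all cells is $O(1/r)$. Outside this event, the bounds extend from the grid to all times and intervals. ∎

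By (2.2) and (b), on $\Omega^r$,
$$|W-GZ|+\sum_l|N_l-\alpha_l\,v_l\cdot Z|\le Cr^\varepsilon\big(1+\sqrt{|Z|}\big).\tag{4.1}$$
Together with (2.3), this gives, for each fixed $T$,
$$G\check Z^r(t)=w^r+O(r^{\varepsilon-1/4}),\qquad 0\le t\le T.\tag{4.2}$$

### 4.2 Linearization and free flight

Fix $x\in\mathbb R_+^J$ and put $\theta_\omega(a)=\int_0^ax_{i_\omega(a')}\,da'$. Define compactly supported measures $\mathbf V_\omega$ (vector valued) and $\mathbf G$ (matrix valued) by their Laplace transforms:
$$V_\omega(s)_i=\int_{I_{\omega i}}e^{-s\theta_\omega(a)}\,da,$$
$$G(s)_{ik}=\sum_\omega\alpha_\omega\int_{I_{\omega i}}\int_{I_{\omega k}}1_{\{a'<a\}}\,e^{-s(\theta_\omega(a)-\theta_\omega(a'))}\,da'\,da .$$
Then $V_\omega(0)=v_\omega$ and $G(0)=G$. Reversing the routes shows that $G(s)$ is symmetric.

For $c\in\mathbb C^J$, let $h_\omega$ solve
$$\dot h_\omega(a)=c_{i_\omega(a)}-s\,x_{i_\omega(a)}h_\omega(a),\qquad h_\omega(0)=0,$$
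and let $h_\omega^{\rm end}$ be its value at the end of the route. Then
$$(G(s)c)_i=\sum_\omega\alpha_\omega\int_{I_{\omega i}}h_\omega,\tag{4.3}$$
$$\operatorname{Re}\big(\bar c\cdot G(s)c\big)=\sum_\omega\alpha_\omega\Big(\tfrac12|h_\omega^{\rm end}|^2+\operatorname{Re}s\int x_{i_\omega(a)}|h_\omega(a)|^2\,da\Big).\tag{4.4}$$
For $c\in\mathcal N$ we have $h_\omega^{\rm end}=O(s)$. Lemma 2.1(3) and symmetry therefore give
$$c\cdot\dot G(0)\tilde c=\langle c,\tilde c\rangle_{Gx},\qquad c,\tilde c\in\mathcal N.\tag{4.5}$$

Given a time $t_0$, put
$$\zeta(t)=\frac{Z(t_0+rt)-Z(t_0)}{\sqrt r},\qquad y(t)=\frac{Y(t_0+rt)-Y(t_0)}{\sqrt r},$$
$$B_\omega(t)=\frac{E_\omega(t_0+rt)-E_\omega(t_0)-\rho\alpha_\omega rt}{\sqrt r},\qquad \kappa=\frac{W(t_0)-GZ(t_0)}{\sqrt r}.$$

**Lemma 4.2.** *On $\Omega^r$, suppose that $0\le t_0\le r^2$, that $Z(t_0)/r$ is $\delta$-regular, and that $|rx-Z(t_0)|\le2r^{1/2+4\varepsilon}$. Then, for large $r$, the function $\zeta$ oscillates by $O(r^\varepsilon)$ on subintervals of $[-C,r^{5\varepsilon}]$ of bounded length. Moreover $\kappa=O(r^\varepsilon)$, and*
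$$\mathbf G*\zeta(t)=\sum_\omega\mathbf V_\omega*B_\omega(t)+y(t)+\kappa+O(r^{-1/6}),\qquad0\le t\le r^{5\varepsilon}.\tag{4.6}$$

*Proof.* The bound on $\kappa$ is (4.1). Put $A_\omega(t,a)=E_\omega(t)-\mu_\omega(t)([0,a))$. Its increments in $t$ count the jobs of route $\omega$ that pass position $a$.

*Step 1: regularity.* Suppose that $Z(t)/r$ is $\delta/2$-regular. We claim that, for $|t'-t|\le c_\delta r$ and every task endpoint $a$,
$$|Z(t')-Z(t)|+|A_\omega(t',a)-A_\omega(t,a)-\alpha_\omega(t'-t)|\le Cr^\varepsilon\big(1+\sqrt{|t'-t|}\big).\tag{4.7}$$

Take $t'>t$; the other case is symmetric. Consider a station with $Z_i(t)\ge\delta r/2$. Let $\lambda_i$ be the sum of the $\alpha_\omega$ over routes that visit it. Suppose that $\sigma=S_i(t,t')$ is shorter than every task and that $\lambda_i\sigma\le1/2$.

The jobs leaving station $i$ during $(t,t']$ are those within $\sigma$ of the end of their task at time $t$. The jobs entering are those within $\sigma$ of its start at time $t'$. By (b),
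$$(1-\lambda_i\sigma)\,|Z_i(t')-Z_i(t)|\le Cr^\varepsilon\Big(1+\sqrt{\sigma\,(Z_i(t)\vee Z_i(t'))}\Big).$$
By (a), $Z_i$ therefore stays within a factor two of $Z_i(t)$. Hence $\sigma\le4(t'-t)/(\delta r)$, and the restriction on $\sigma$ holds for $t'-t\le c_\delta r$. This proves (4.7) for $Z_i$.

It follows that $\sigma Z_i(t)=t'-t+O\big(r^\varepsilon(1+\sqrt{t'-t})\big)$. Now (b) gives (4.7) for the flows into and out of station $i$.

At most one station remains. Each of its flows is an external arrival process, a departure process, or a flow of another station. This proves (4.7) in full.

Iterating (4.7) gives the oscillation bound. It also shows that $|Z-rx|\le Cr^{1/2+6\varepsilon}$ throughout the time interval in question, so $\delta/2$-regularity persists.

*Step 2: one task.* Let $a_0$ be the start of $I_{\omega i}$, and let $0\le\sigma\le v_{\omega i}$. We claim that
$$A_\omega(t,a_0+\sigma)=A_\omega(t-\sigma rx_i,a_0)-\alpha_\omega\int_0^\sigma(Z_i-rx_i)(t-\sigma'rx_i)\,d\sigma'+O(r^{1/3}).\tag{4.8}$$

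If $rx_i\ge r^{1/2+7\varepsilon}$, the station is busy throughout. Define $\tau(\sigma)$ by $S_i(\tau(\sigma),t)=\sigma$. Then
$$A_\omega(t,a_0+\sigma)=A_\omega(\tau(\sigma),a_0),\qquad t-\tau(\sigma)=\int_0^\sigma Z_i(\tau(\sigma'))\,d\sigma'.$$
In particular $\tau(\sigma)=t-\sigma rx_i+O(r^{1/2+6\varepsilon})$. Applying (4.7) to $Z_i$, and then to $A_\omega$, gives (4.8) with error $O(r^{1/4+4\varepsilon})$.

If $rx_i<r^{1/2+7\varepsilon}$, then by (b) and (4.7) both sides of (4.8) equal $A_\omega(t,a_0)-\alpha_\omega\sigma Z_i(t)$, up to $O(r^{1/4+5\varepsilon})$.

*Step 3: the whole route.* Composing (4.8) along a route gives
$$A_\omega(t,a)=E_\omega(t-r\theta_\omega(a))-\alpha_\omega\int_0^a(Z-rx)_{i_\omega(a')}\big(t-r\theta_\omega(a)+r\theta_\omega(a')\big)\,da'+O(r^{1/3}).$$
Insert this in (2.2), and use $\sum_\omega\alpha_\omega\int_{I_{\omega i}}\theta_\omega=(Gx)_i$. We obtain
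$$W(t_0+rt)=GZ(t_0)+\sqrt r\Big(\mathbf G*\zeta+\sum_\omega(v_\omega B_\omega-\mathbf V_\omega*B_\omega)\Big)(t)+O(r^{1/3}).$$
Comparison with (2.3) proves (4.6). ∎

**Proposition 4.3.** *Fix $T$ and $\delta$. On $\Omega^r$, if $\check Z^r$ is $\delta$-regular throughout $[t,t']\subset[0,T]$, then*
$$\Big|\check Z^r(t')-\check Z^r(t)-\int_t^{t'}\check U^r\Big|\le C\big(r^{3\varepsilon-1/2}+r^{-\varepsilon}(t'-t)\big).$$

*Proof.* Apply Lemma 4.2 with $x=Z(t_0)/r$. Take the scalar product of (4.6) with $c\in\mathcal N$, and integrate over $[0,L]$, where $L\le r^{4\varepsilon}$.

The measures $c'\mathbf G$ and $c'\mathbf V_\omega$ have total mass zero. For any measure $\mathbf m$ on $[0,C]$ with mass zero and Laplace transform $m(s)$,
$$\int_0^L\mathbf m*f=\dot m(0)\,(f(L)-f(0))+O\big(\operatorname{osc}_{[-C,0]}f+\operatorname{osc}_{[L-C,L]}f\big).$$
Also $c\cdot(\kappa+y(t))=c\cdot W(t_0+rt)/\sqrt r$. Using (c), we get
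$$c\cdot\dot G(0)\zeta(L)=\int_0^L\langle U(t_0+rt),c\rangle_{w^r}\,dt+O(r^{3\varepsilon}).$$

By (2.3), (4.1), (c) and (d), $G\zeta(L)=O(r^{3\varepsilon})$. So $\zeta(L)$ is within $O(r^{3\varepsilon})$ of $\mathcal N$. Now use (4.5), (4.2), and the bound $U=O(r^\varepsilon)$ from (4.1). They give
$$\zeta(L)=\int_0^LU(t_0+rt)\,dt+O(r^{3\varepsilon}).$$
Sum over consecutive windows of length $r^{4\varepsilon}$ and rescale. ∎

### 4.3 Proof of Theorem 3.2

The following proposition is proved in Appendix A.

**Proposition 4.4.** *Let $t_0\ge0$ be stopping times such that $t_0/r^{3/2}$ is tight and $|Z_j(t_0)-r^{1/2+4\varepsilon}|\le1$. Let $\xi^r$ be random vectors determined by the past at $t_0$. Suppose that*
$$(\xi^r,\,Z(t_0)/r,\,U(t_0))\Rightarrow(\xi,x,u),$$
*where almost surely $x$ is a wall point with $x_j=0$, and $u_j<0$. Put $t_1=t_0+r^{1+5\varepsilon}$ and $m=\|n_j\|^2_{Gx}$.*

1. *Jointly, $(Y(t_1)-Y(t_0))/\sqrt r\Rightarrow\Lambda e_j$. Given $(\xi,x,u)$, the variable $\Lambda$ has law $\mathsf K(x,u_j)$.*
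2. *Almost surely $u_j+m\Lambda>0$, and $Z_j(t_1)/r^{1/2+4\varepsilon}\to\infty$ in probability.*
3. *Almost surely, Lebesgue measure on $(|u_j|/m,\infty)$ is absolutely continuous with respect to $\mathsf K(x,u_j)$.*

**Initial law.** For $c\in\mathcal N$, a job at position $a$ contributes $-h_\omega(a)$ to $c\cdot W$, with $h_\omega$ as in Lemma 2.1(3). Given $Z$, these contributions are bounded and independent. They are centered because $Gc=0$. The central limit theorem and Lemma 2.1(3) give $(\check Z^r(0),\check U^r(0))\Rightarrow\pi$. By stationarity and (4.2), the same holds at every time.

**Successive collisions.** Starting at time zero, or at the end of the previous collision window, let $t_0$ be the next time at which some queue length is at most $r^{1/2+4\varepsilon}$. The next collision window is $[t_0,t_0+r^{1+5\varepsilon}]$. On the intermediate scale its length, and the displacement during it, tend to zero by Lemma 4.2.

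We argue by induction on the number of windows. Suppose that convergence is known through the $k$th collision. No server idles before the next window, so $\check U^r$ is constant by (3.2). Proposition 4.3 gives convergence to a straight flight. Together with Proposition 4.4(2), it also prevents the station that has just emptied from returning to the threshold during this flight.

Fix a time $t$. On the event that $t$ is interior to this flight, the law of $(Z^\circ(t),U^\circ(t))$ is dominated by $\pi$. Every flight contains a rational time. Hence almost surely the flight ends at a wall point, and does so transversally. The next stopping time therefore converges to the end of the flight, and Proposition 4.4 completes the induction.

To exclude accumulation, restrict $w$ to a compact subset of the interior of $\mathcal W$. The set
$$A_\eta=\{(x,u):x+\eta u\notin\mathbb R_+^J\}$$
then has $\pi$-measure at most $C\eta$. Each completed flight of duration at least $\eta$ spends time $\eta$ in $A_\eta$. Thus the expected number of such flights completed by time $T$ is at most $CT$. Let $\eta\downarrow0$.

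This proves the convergence. Stationarity passes to the limit, which gives parts 1 and 2.

**Ergodicity.** For a stationary Markov process, the indicator of an invariant event equals $F(Z^\circ(t),U^\circ(t))$ almost surely for each $t$, for some measurable $F$. For almost every $w$, the law $\pi$ given $w$ is equivalent to Lebesgue measure on $P_w\times\mathcal N$. By Fubini's theorem we may take $F$ constant along chords. It then has the same value on consecutive flights, almost surely.

The position and incoming velocity at the first collision have a law equivalent to Lebesgue measure on the incoming boundary states. By Proposition 4.4(3),
$$F(x,u)=F(x,u+\lambda n_j)$$
for almost every incoming $(x,u)$ on the facet $\{x_j=0\}$, and almost every $\lambda$ that makes the new velocity outgoing. So on each facet $F$ does not depend on the normal velocity. By Lemma B.1, $F$ is a function of $w$ alone.

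**Pressure.** Let $\gamma_w$ be the standard Gaussian law on $\mathcal N$. Count collisions by the time spent in $A_\eta$, as above, and use Lemma 2.1(1). Given $w$, collisions at $\{x_j=0\}$ with incoming velocity in $du$ occur at mean rate $b_j(w)\,|u_j|\,\gamma_w(du)$. The same formula holds for outgoing velocities.

The jump of $Y_j^\circ$ is $(|u_j^{\rm in}|+|u_j^{\rm out}|)/\|n_j\|_w^2$. Under $\gamma_w$, the coordinate $u_j=\langle u,n_j\rangle_w$ has variance $\|n_j\|_w^2$. Hence $\mathbb E[Y_j^\circ(1)\mid w]=b_j(w)$, and the ergodic theorem gives part 3. ∎

### 4.4 Proof of Theorem 3.1

**Tightness.** By (4.1), $\sum_lv_lN_l=2W+o(r)$, uniformly on $\Omega^r$. Therefore
$$2\big(\widehat W^r(t)-\widehat W^r(0)\big)=r^{-1}\sum_\omega v_\omega\big(E_\omega(r^2t)-D_\omega(r^2t)\big)+o(1).$$
Both $E_\omega$ and $D_\omega$ are Poisson with the same rate, so $\widehat W^r$ is $C$-tight. By (2.3),
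$$\widehat W^r(t)=\widehat W^r(0)+\widehat B^r(t)-te+\widehat Y^r(t),$$
where $\widehat B^r$ is the centered input and $(\widehat W^r(0),\widehat B^r)\Rightarrow(GX,B^*)$. Hence $\widehat Y^r$ is also $C$-tight.

Let $(W^*,Y^*)$ be a subsequential limit. By (4.1), $\widehat W^r-G\widehat Z^r\to0$ uniformly on compact intervals, in probability. So $W^*$ stays in $\mathcal W$. At each time it has the law of $GX$, so it lies in $\mathcal O$ at almost every time.

**Identification.** If $j\in\mathcal J_0$, then $\widehat Z_j^r=(G^+\widehat W^r)_j+o(1)$. Thus $Y_j^*$ increases only when $(G^+W^*)_j=0$.

Let $j\notin\mathcal J_0$, and let $g$ be continuous and compactly supported, with $0\le g\le b_j$. Cut $[0,t]$ into blocks of length $h=Tr^{-1/2}$. By stationarity,
$$\mathbb E\sum_{k\le t/h}\Big(h\,g(G\widehat Z^r(kh))-\widehat Y_j^r((k+1)h)+\widehat Y_j^r(kh)\Big)^+\le(t+h)\,\mathbb E\Big(g(w^r)-\frac{\check Y_j^r(T)}T\Big)^+.$$
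By Theorem 3.2, the right side tends to zero as $r\to\infty$ and then $T\to\infty$. Hence $dY_j^*\ge g(W^*)\,dt$. Since $b_j$ is lower semicontinuous, we may let $g$ increase to $b_j$. This gives $dY_j^*\ge b_j(W^*)\,dt$.

On the other hand, (3.1), Fatou's lemma and Lemma 2.1(1) give
$$\mathbb E\,Y_j^*(t)\le t=\mathbb E\int_0^tb_j(W^*(\tau))\,d\tau .$$
So equality holds. Every subsequential limit is therefore a solution in the sense of Definition 3.1, and uniqueness proves part 1.

**Queue lengths.** The limit of $\widehat N^r$ follows from (4.1). For $d\ge1$, Theorem 3.2 gives
$$\lim_{T\to\infty}\lim_{r\to\infty}\mathbb E\Big|\frac1T\int_0^Tg(\check Z^r(t))\,dt-\bar g(w^r)\Big|=0 .$$
The function $\bar g$ is bounded, and continuous on $\mathcal O$. The same block decomposition now proves part 2. For $d=0$, parts 2 and 3 follow directly from (4.1), since $b=0$ and $\mathcal J_0$ contains every station.

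If $d\ge1$, then $b$ is homogeneous of degree $-1$, and it is nonzero by Lemma 2.1(2). The interior drift of $W^*$ is not constant, so $W^*$ is not an RBM. If $Z^*$ were a subsequential limit of $\widehat Z^r$, the estimate above would give $g(Z^*(t))=\bar g(GZ^*(t))$ for almost every $t$ and all $g$ in a countable determining class. A point mass would then equal the uniform law on a polytope of positive dimension. This contradiction proves part 3. ∎

*Proof of Corollary 3.3.* On $[0,r^2T]$, the likelihood ratio with respect to the stationary network has a bounded second moment, because the Poisson rates differ by $O(1/r)$. Tightness and convergence in probability are therefore preserved. Every limit law is absolutely continuous with respect to the stationary limit law, so it is carried by solutions of Definition 3.1. The limiting input $B^*(t)-te$ now has drift $\sum_\omega\sigma_\omega v_\omega$ and is independent of the initial state. Uniqueness completes the proof. ∎

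## Appendix A. Proof of Proposition 4.4

Fix a wall point $x$ with $x_j=0$, and put $m=\|n_j\|_{Gx}^2=(n_j)_j>0$.

### A.1 The resolvent

**Lemma A.1.** *There are $\beta>0$ and a vector measure $\mathbf q=n_j\,dt+\tilde{\mathbf q}$ on $\mathbb R_+$ such that*
$$\mathbf q'*\mathbf G=e_j'\,\delta_0,\qquad \int e^{\beta t}\,|\tilde{\mathbf q}|(dt)<\infty .$$
*Its $j$th component is $\mathbf q_j=\delta_0/G_{jj}+p(t)\,dt$, where $p(t)=m+O(e^{-\beta t})$. The bounds are locally uniform in the wall point $x$. The measure $\tilde{\mathbf q}$ is weakly continuous in $x$, and $p-m$ is continuous in $x$ in $L^1$.*

*Proof. Step 1: $G(s)$ is invertible when $\operatorname{Re}s\ge0$ and $s\ne0$.* Suppose that $G(s)c=0$.

If $\operatorname{Re}s>0$, then (4.4) shows that $h_\omega$ vanishes on all tasks at stations $i\ne j$. So $c_i=0$ for these stations. Then $G_{jj}c_j=0$, and $c=0$.

Let $s$ be imaginary. By (4.4), $h^{\rm end}_\omega=0$ for every route. Fix a type $l$. Passing through a task at $i\ne j$ acts on $h$ by the rotation
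$$h\mapsto f_i+e^{-sx_iv_{li}}(h-f_i),\qquad f_i=\frac{c_i}{sx_i}.$$
The task at $j$ acts by the translation $h\mapsto h+c_jv_{lj}$. The compositions in all orders have the same linear part and fix $0$, so they coincide. The maps therefore commute in pairs.

If $c_j\ne0$, take a type that visits $j$. Its rotations commute with a nontrivial translation, so they are all the identity. The composition then cannot fix $0$. Hence $c_j=0$.

The nontrivial rotations of a given type commute, so they have a common center $f_\omega$. Let $\Delta_{\omega i}$ be the increment of $h_\omega$ over $I_{\omega i}$. It is zero if the corresponding map is the identity. Integrating the equation for $h_\omega$ in (4.3) gives
$$sx_i\,(G(s)c)_i=c_i-\sum_\omega\alpha_\omega\Delta_{\omega i},\qquad i\ne j.\tag{A.1}$$
Since $\bar c_i/(sx_i)=-\bar f_i$, we obtain
$$0=\bar c\cdot G(s)c=\frac1s\sum_{i\ne j}\frac{|c_i|^2}{x_i}+\sum_\omega\alpha_\omega\bar f_\omega\,h_\omega^{\rm end}.$$
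The last sum vanishes, so $c=0$.

*Step 2: the pole at zero.* The matrix $G$ is invertible on $H$, and the form (4.5) is positive definite on $\mathcal N$. Taking a Schur complement gives
$$G(s)^{-1}e_j=n_j/s+O(1)\qquad(s\to0).$$

*Step 3: large $s$.* Let $D(s)$ be diagonal, with entry $(s+1)x_i$ for $i\ne j$ and entry $1/G_{jj}$ for $j$. At a task endpoint, $h_\omega$ is a sum of terms of the forms
$$c_k\,e^{-s\tau}\,\frac{1-e^{-sx_kv_{\omega k}}}{sx_k}\quad(k\ne j),\qquad c_jv_{\omega j}\,e^{-s\tau},$$
with $\tau\ge0$. A route visits $j$ at most once, so $G(s)_{jj}=G_{jj}$. By (4.3) and (A.1),
$$D(s)G(s)=I+A(s)+L(s).$$
Here $A$ is a finite sum of exponentials, with nonzero entries only at $(i,j)$ for $i\ne j$. The matrix $L$ is the transform of a bounded compactly supported function, and $L(s)=O(1/|s|)$ on $\operatorname{Re}s\ge-1$.

Since $A^2=0$, putting $L_1=(I-A)L$ gives
$$G(s)^{-1}e_j=(I+L_1)^{-1}(I-A)\,e_j/G_{jj}=(I-L_1)(I-A)\,e_j/G_{jj}+O(|s|^{-2}).$$
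The first term on the right is the transform of a compactly supported measure. Its $j$th component is $\delta_0/G_{jj}$ plus a bounded density.

The remainder is meromorphic. By Steps 1 and 2, for small $\beta$ its only pole in $\operatorname{Re}s\ge-2\beta$ is at zero, with residue $n_j$. Shifting the inversion contour shows that it is the transform of a function $n_j+O(e^{-2\beta t})$.

This defines $\mathbf q$, and the symmetry of $G(s)$ gives $\mathbf q'*\mathbf G=e_j'\delta_0$. All estimates are locally uniform in $x$. Continuity follows from the explicit form of the first term, and from dominated convergence in the contour integral. ∎

Put $\mathbf k_\omega=\mathbf q'*\mathbf V_\omega$. Since $n_j\cdot v_\omega=0$, this measure has an exponential moment. Let $g_\omega$ be its total mass.

Choose a type $l$ that visits $j$. It also visits another station, because $e_j\notin H$, so $T_l=v_l\cdot x>0$. Let $\omega_1$ and $\omega_2$ be routes of this type with $j$ first and $j$ last respectively, and with the other tasks in the same order. Since $x_j=0$,
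$$\mathbf V_{\omega_1}-\mathbf V_{\omega_2}=v_{lj}(\delta_0-\delta_{T_l})\,e_j,\qquad \mathbf k_{\omega_1}-\mathbf k_{\omega_2}=v_{lj}\,\mathbf q_j*(\delta_0-\delta_{T_l}).\tag{A.2}$$
In particular $g_{\omega_1}-g_{\omega_2}=v_{lj}T_l\,m\ne0$.

### A.2 A scalar reflection problem

Let $\mathcal X$ be the set of càdlàg functions $f$ on $\mathbb R$ such that $f(t)/t$ has a limit $u(f)<0$ as $|t|\to\infty$. Give it the norm $\|f\|=\sup_t|f(t)|/(1+|t|)$.

For $f\in\mathcal X$, we seek a nondecreasing $y$, vanishing near $-\infty$, such that
$$z=f+\mathbf q_j*y\ge0,\qquad\int z\,dy=0.\tag{A.3}$$
By Skorohod's lemma, this is equivalent to
$$y(t)=G_{jj}\,\sup_{t'\le t}\,(f+p*y)^-(t').$$
Picard iteration and Gronwall's inequality give a unique solution. On bounded intervals it is locally Lipschitz in $f$.

Put $\Lambda(f)=y(\infty)$. Call $f$ *escaping* if $\Lambda(f)<\infty$ and $u(f)+m\Lambda(f)>0$. We shall use
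$$\mathbf q_j*y(t)=\int_{(-\infty,t]}\big(m(t-t')+O(1)\big)\,dy(t').\tag{A.4}$$

**Lemma A.2.** *The escaping functions form an open subset of $\mathcal X$, on which $\Lambda$ is locally Lipschitz. Near each of them there are $c,T>0$ such that $z(t)\ge ct$ for all $t\ge T$.*

*Proof.* Let $f$ be escaping. By (A.4), $z(t)\ge2ct$ for $t\ge T$, for suitable $c$ and $T$.

For $\tilde f$ near $f$, the two solutions vanish on a common left half-line. They differ by at most $C\|f-\tilde f\|$ up to time $T$. Continue $\tilde y$ as a constant after $T$. By (A.4), the resulting $\tilde z$ differs from $z$ by at most $C\|f-\tilde f\|(1+t)$. It is therefore at least $ct$, and this continuation is the solution. The same comparison applies to any two functions near $f$. ∎

### A.3 The collision law

Fix $u<0$. Let the $B_\omega$ be independent Brownian motions of variances $\alpha_\omega$. Then $B_g=\sum_\omega g_\omega B_\omega$ is nondegenerate, by (A.2).

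Run $B$ until $ut+B_g(t)$ has decreased by one. Concatenate a two-sided sequence of independent copies of this piece. This gives a process $\tilde B$ on $\mathbb R$, which we normalize to vanish at a junction placed at time zero.

For any $a>0$, let $-\tau_a$ be the first time at which $ut+\tilde B_g(t)=a$. By the strong Markov property, the increments of $\tilde B$ after $-\tau_a$ form a Brownian motion independent of the past. The law of large numbers and Wald's identity give $\tilde B(t)=o(|t|)$. Hence
$$f(t)=ut+\sum_\omega\mathbf k_\omega*\tilde B_\omega(t)\tag{A.5}$$
belongs to $\mathcal X$. **We define $\mathsf K(x,u)$ to be the law of $\Lambda(f)$.**

The law of $f$ in $\mathcal X$ is continuous in $(x,u)$. Indeed, for nearby parameters, the processes $\tilde B$ can be obtained from one another by a linear map and a Brownian rescaling that depend continuously on the parameters. The measures $\mathbf k_\omega$ are weakly continuous, with a uniform exponential moment.

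**Lemma A.3.** *Almost surely on $\{\Lambda(f)<\infty\}$, the function (A.5) is escaping. If $\Lambda(f)<\infty$ almost surely, then Lebesgue measure on $(|u|/m,\infty)$ is absolutely continuous with respect to $\mathsf K(x,u)$.*

*Proof.* If $\Lambda=\Lambda(f)<\infty$, then $z(t)/t\to u+m\Lambda$, so this number is nonnegative. If it were zero, (A.4) would give $z(t)\le\tilde B_g(t)+O(\log t)$ as $t\to\infty$. The law of the iterated logarithm would then contradict $z\ge0$.

For the second assertion, let $N$ be a Borel set that is null for $\mathsf K(x,u)$. Take a smooth $\psi$ with compact support in $(0,\infty)$, and an integer $a\ge1$. After time $-\tau_a$, shift $\tilde B_{\omega_1}$ by $\lambda\psi(\cdot+\tau_a)$ and $\tilde B_{\omega_2}$ by the negative of this function. By (A.2), $f$ changes by $\lambda\,\mathbf q_j*\phi_{a,\psi}$, where
$$\phi_{a,\psi}=v_{lj}\,\big(\psi-\psi(\cdot-T_l)\big)(\cdot+\tau_a).$$
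The value of $\Lambda$ does not depend on the origin of time. The Cameron–Martin and Fubini theorems therefore show that, almost surely,
$$\Lambda(f+\lambda\,\mathbf q_j*\phi_{a,\psi})\notin N\quad\text{for almost every }\lambda.\tag{A.6}$$
This holds simultaneously for all $a$, and all $\psi$ in a countable uniformly dense family.

Fix an escaping realization with this property. Let $y,z$ solve (A.3). Let $\mathcal I$ be a compact interval of values of $\lambda$ for which $u+m(1-\lambda)\Lambda>0$.

Put $\phi=y\chi$, where $\chi$ decreases linearly from $1$ to $0$ on $[T,T+1]$ and is constant on either side. For large $T$ and all $\lambda\in\mathcal I$, the solution for $f+\lambda\,\mathbf q_j*\phi$ is $(1-\lambda)y$. To see this, note that the corresponding left side of (A.3) equals $z$ up to time $T$. Afterwards it equals
$$z(t)-\lambda\Lambda m(t-T)+O(1),$$
which is positive. So this segment of inputs is escaping, and $\Lambda$ takes the values $(1-\lambda)\Lambda(f)$ along it.

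The function $\phi$ is continuous with compact support. It can be approximated uniformly by functions $\phi_{a,\psi}$, with $a$ fixed so that $-\tau_a$ lies to the left of its support. Indeed,
$$\Psi=\sum_{k=0}^{n-1}(1-k/n)\,\phi(\cdot-kT_l)\quad\text{satisfies}\quad\Psi-\Psi(\cdot-T_l)=\phi+O(1/n).$$

By Lemma A.2, for a close enough approximation, the function of $\lambda\in\mathcal I$ in (A.6) is Lipschitz. Its range contains all but arbitrarily short end pieces of the interval $\{(1-\lambda)\Lambda(f):\lambda\in\mathcal I\}$. A Lipschitz map sends null sets to null sets, so (A.6) shows that $N$ meets this range in a Lebesgue null set. These ranges exhaust $(|u|/m,\infty)$. ∎

### A.4 Passage to the limit

Let $x^r$ be $Z(t_0)/r$ with its $j$th coordinate replaced by zero, and put $u^r=U_j(t_0)$. By localization we may assume that $(x^r,u^r)$ lies in a compact set of wall points and negative velocities. We use Lemmas 4.2 and A.1 at $x^r$. During the window only station $j$ can idle.

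In (4.6), move the contributions of negative times to the right side. They form a function $\Phi=O(r^\varepsilon)$, supported in $[0,C]$ and determined by the past at $t_0$. Now convolve with $\mathbf q'$. The error becomes $O(r^{5\varepsilon-1/6})=o(1)$.

By Lemma A.1,
$$\mathbf q([0,t])\cdot\kappa+\mathbf q'*\Phi(t)=t\,n_j\cdot\kappa+\text{constant}+O(r^\varepsilon e^{-\beta t}).$$
The constant is $O(r^\varepsilon)$ and is determined by the past. By the definition of $U$ and (4.2), $n_j\cdot\kappa=u^r+O(r^{2\varepsilon-1/4})$. Hence, for $0\le t\le r^{5\varepsilon}$,
$$\frac{Z_j(t_0+rt)}{\sqrt r}=a^r+u^rt+\sum_\omega\mathbf k_\omega*B_\omega(t)+\mathbf q_j*y_j(t)+O(r^\varepsilon e^{-\beta t})+o(1).\tag{A.7}$$
Here $B_\omega$ and $y_j$ are set to zero at negative times, and $a^r\sim r^{4\varepsilon}$ is determined by the past.

The arrivals after $t_0$ are independent of the past. By the Komlós–Major–Tusnády approximation [15], a unit Poisson process can be coupled to a Brownian motion with drift with error $O(\log n)$ on $[0,n]$. So we may replace the $B_\omega$ in (A.7) by Brownian motions independent of the past, at a cost of $o(1)$.

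Identify these with the increments of $\tilde B$ after $-\tau$, where $\tau=\tau_{a^r}\sim r^{4\varepsilon}/|u^r|$. Let $f^r$ be the function (A.5) for $(x^r,u^r)$. The first three terms on the right of (A.7) then equal $f^r(t-\tau)$, up to a tight multiple of $e^{-\beta t}$. Given the past, $f^r$ has the law specified in Section A.3. By continuity of that law, $f^r\Rightarrow f$ jointly with the past variables.

Shift time by $\tau$. Both ends of the window tend to infinity in absolute value. The errors in (A.7) tend to zero in the norm of $\mathcal X$ restricted to the window, because $r^\varepsilon/\tau\to0$.

The idleness in the window is tight by (3.1). In the shifted time it starts no earlier than a tight time, since $f$ grows linearly at $-\infty$. So replacing the kernel $\mathbf q_j$ at $x^r$ by its limit also causes an error that tends to zero in this norm.

Pass to an almost sure representation along a subsequence. On the window, the rescaled idleness and queue length solve (A.3) for inputs that converge to $f$ in $\mathcal X$, after being extended by $f$ outside the window. The solutions converge on bounded intervals. Tightness of the total idleness therefore implies $\Lambda(f)<\infty$ almost surely.

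By Lemma A.3, $f$ is escaping. Lemma A.2 now shows that the total idleness converges to $\Lambda(f)$, and that $Z_j(t_1)\ge c\,r^{1/2+5\varepsilon}$ for some random $c>0$ and all large $r$. This proves parts 1 and 2. Part 3 is the second assertion of Lemma A.3. ∎

## Appendix B. Invariant functions of the billiard

**Lemma B.1.** *Let $P$ be a compact convex polytope with nonempty interior in a Euclidean space $\mathsf E$ of dimension $d\ge1$. Let $F$ be bounded and measurable on $P\times\mathsf E$, and constant along chords: $F(x+tu,u)=F(x,u)$ whenever $x$ and $x+tu$ are in $P$. Suppose that for each facet $\Sigma$, with inward unit normal $n$, there is a function $F_\Sigma$ such that*
$$F(x,q+sn)=F_\Sigma(x,q)\quad\text{for almost all }x\in\Sigma,\ q\perp n,\ s\in\mathbb R.$$
*Then $F$ is almost everywhere constant.*

*Proof.* The case $d=1$ is immediate, so let $d\ge2$. Derivatives are taken in the sense of distributions.

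*Step 1: $q\cdot\nabla_xF_\Sigma=0$ in the relative interior of $\Sigma$.* Suppose that the chord from $x$ with velocity $u=q+sn$, where $s>0$, ends at a point $\tilde x=x+\tau u$ in the relative interior of a facet $\tilde\Sigma$. Write the inward unit normal of $\tilde\Sigma$ as $\tilde n=cn+\bar n$, with $\bar n\perp n$. Let $\ell(x)>0$ be the distance from $x$ to the hyperplane of $\tilde\Sigma$. Then $\tau\,(u\cdot\tilde n)=-\ell(x)$.

The map $(x,u)\mapsto(\tilde x,u)$ is a local diffeomorphism. By hypothesis, $F$ is unchanged when $u$ moves in the direction $\tilde n$ with $\tilde x$ fixed. In the coordinates $(x,q,s)$, this motion is
$$\dot q=\bar n,\qquad\dot s=c,\qquad\dot x=-\tau\bar n+(\tau c/s)\,q.$$
Apply this vector field to $F_\Sigma$ and multiply by $s\,(u\cdot\tilde n)$. We obtain
$$s\,(q\cdot\bar n+cs)\,\bar n\cdot\nabla_qF_\Sigma+s\,\ell\,\bar n\cdot\nabla_xF_\Sigma-c\,\ell\,q\cdot\nabla_xF_\Sigma=0 .$$
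This holds for an interval of values of $s$, while $F_\Sigma$ does not depend on $s$. So each coefficient of this polynomial in $s$ vanishes. If $c\ne0$, we conclude that $q\cdot\nabla_xF_\Sigma=0$ near $(x,q)$.

The orthogonal projections of the faces of dimension at most $d-2$ lie in finitely many hyperplanes of the affine hull of $\Sigma$. Suppose that none of these hyperplanes both contains $x$ and is parallel to $q$. For large $s$, the projection $x+\tau q$ of the endpoint avoids them all, and lies in the relative interior of $\Sigma$. The chord then ends in the relative interior of a facet with $c\ne0$.

The equation therefore holds outside finitely many affine subspaces of codimension two. These are removable, since $F_\Sigma$ is bounded: a cutoff at distance $\eta$ from them has a gradient whose local $L^1$ norm is $O(\eta)$.

*Step 2: propagation.* By Step 1, we can extend $F_\Sigma$, as a function constant along lines, to all lines that meet the relative interior of $\Sigma$. On chords with an endpoint in that relative interior,
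$$F(x,u)=F_\Sigma(\bar x,\bar u),\tag{B.1}$$
where the bars denote orthogonal projection along $n$.

For a fixed vector $n_0$, consider the property that $n_0\cdot\nabla_xF$ and $n_0\cdot\nabla_uF$ both vanish near $(x,u)$. It is preserved along a chord. By (B.1), it is preserved under specular reflection in the relative interior of any facet, because the incoming and outgoing chords project to the same line with the same velocity. Also by (B.1), it holds on chords that end in the relative interior of a facet with normal $n_0$.

Suppose that the specular billiard trajectory from $(x,u)$, either forward or backward, avoids the faces of dimension at most $d-2$. It is then defined for all time, since a trajectory in a polyhedral cone has only finitely many reflections [18].

Suppose also that $u$ lies in no proper subspace spanned by facet normals. Then the normals of the facets that the trajectory meets span $\mathsf E$. Otherwise a nonzero component of the velocity would be conserved, which is impossible in a bounded set. Consequently $(x,u)$ belongs to the open set $\mathcal G$ on which $F$ is locally almost everywhere constant.

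*Step 3: connectedness.* Unfolding the reflections gives a countable family of affine subspaces $R$ of codimension two with the following property. If the forward trajectory meets a face of dimension at most $d-2$, then $x+tu$ lies in some $R$ for some $t>0$. The same holds backward, with $t<0$.

For almost every $u$, the sets $R+\mathbb Ru$ are distinct hyperplanes. For such $u$, the points $x$ whose trajectories are singular in both directions lie in countably many subspaces of codimension two. Their complement in the interior of $P$ is connected and has full measure.

Thus, for almost every $u$, the open set $\{x:(x,u)\in\mathcal G\}$ is connected and has full measure. It follows that $F$ is almost everywhere a function of $u$ alone. By hypothesis, this function is invariant under translation along every facet normal. These normals span $\mathsf E$, so it is constant. ∎
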